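# How Many Independent Projections Are Orthogonal Ones Worth When Approximating Discrimination?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The algorithm *ApproxDist* estimates distances between demographic groups by scanning a dataset along $k$ random orthonormal directions in $\mathbb R^d$. Yet its existing analysis does not say what orthogonality contributes. We show that, in the worst case, these directions are worth exactly
$$\gamma=\frac{k(d-1)}{d+k-2}$$
independent ones. If one direction fails with probability $q$, all $k$ fail with probability at most $Kq^\gamma$, and some datasets attain this order. The upper bound comes from a Brascamp–Lieb inequality for arbitrary functions of the vectors of a random orthonormal frame. We determine its whole region of exponents, boundary included, with an explicit constant $K$ that tends to $1$ as $d\to\infty$ for fixed $k$. For complex frames we obtain the optimal constant $1$ on the whole region, for all $k$ and $d$. The lower bound follows by showing that every symmetric set of directions is, up to arbitrarily small measure, the set on which the scan of some dataset fails.

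**Index Terms**—Fairness, random projection, orthogonal sampling, Brascamp–Lieb inequality

## 1 Introduction

Auditing a machine learning model for discrimination often requires comparing each individual with similar members of other groups. Exhaustive comparison is expensive, so audits use randomised approximations. An auditor then needs to know how often the reported value is far from the true one.

Bian, Luo and Xu [1] measure discrimination with respect to several sensitive attributes (SAs) by the *Harmonic Fairness measure via Manifolds* (*HFM*). Their algorithm *ApproxDist* projects the data onto a random line, compares instances that land close together, and keeps the best result over several lines. An earlier version [2] draws the lines independently. In [1] they are drawn in orthonormal batches, whose size $k$ may range from two to the full dimension $d$.

Orthogonal directions are spread out, so one might expect them to fail together less often. However, the set of bad directions depends on the data, and it may contain many orthogonal tuples. The bound in [1, Proposition 2] does not involve $k$ and so does not address this issue.

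In this paper, we ask how much reliability a batch of $k$ orthogonal directions guarantees on an arbitrary dataset. We make four contributions:

- We find all exponents in Hölder's inequality for a random orthonormal $k$-frame, with constant $1+O(k^3\log d/d)$ when $k^3\log d\le d$ (Theorem 4).
- We prove the same inequalities for complex frames with constant exactly $1$ (Theorem 5).
- We deduce that a batch is worth at least $k(d-1)/(d+k-2)$ independent directions (Proposition 7).
- We show that *ApproxDist* itself attains this exponent, whatever its window size and accuracy target (Theorem 10).

## 2 Related Work

We first review guarantees for orthogonal sampling, and then the inequalities closest to ours.

### 2.1 Orthogonal random directions

Orthogonal directions reduce the variance of several estimators [3]. Lin *et al.* [4] prove negative dependence and exponential concentration for certain functions of a single projection $w\cdot z$. For arbitrary functions, Goldstein *et al.* [5] bound the variance of an average over a random basis. Guruswami and Li [6] bound from below the probability that a random frame lies in a given set. We need an upper bound for arbitrary sets that remains accurate for rare events.

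### 2.2 Existing inequalities for frames

Consider $\mathbb E\prod_{i=1}^k f_i(w_i)\le C\prod_i\|f_i\|_p$ for a random orthonormal frame. For $k=2$, Busemann's intersection inequality [7] gives $p=d/(d-1)$ and $C=1$. Barthe, Cordero-Erausquin, Ledoux and Maurey [9], extending Carlen, Lieb and Loss [8], obtain $p=2$ and $C=1$ for every $k$, which is optimal when $k=d$. To our knowledge, the optimal exponent was not known for $3\le k\le d-1$. We show that it is $1+(k-1)/(d-1)$.

Cook, Lyall and Magyar [10] prove product bounds for averages over simplices when $d\ge2k$, with larger exponents. Further estimates for Euclidean simplex averages appear in [11], [12], and for products of Radon-like transforms in [14], [15]. These works leave the constants unspecified, whereas a failure probability bound needs explicit ones.

Our proof borrows two ideas. Integrating over hyperplanes by the Blaschke–Petkantschin formula is Busemann's method [7]. Attaching a volume-normalised norm to each point is in the spirit of Guth's visibility [13] and Gressman's testing condition [14]. The new step is a weighted inequality, (7) below, which lets an induction on $k$ proceed with no loss in the exponent.

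## 3 Methodology

This section reduces the question to an inequality on the sphere and proves that inequality. Table 1 lists the notation.

**Table 1. Notation**

| Notation | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\sigma$ | Uniform probability on the unit sphere of the space at hand |
| $\int h$ | Integral of $h$ against $\sigma$ |
| $\lvert x\rvert$, $\lvert L\rvert$ | Euclidean length; volume in the appropriate dimension |
| $B_2^N$, $B_1^N$ | Unit balls of $\ell_2^N$ and $\ell_1^N$ |
| $\kappa_N$ | Volume of $B_2^N$ |
| $e_1,e_2,\dots$ | Standard basis |

A *Haar $k$-frame* consists of the first $k$ columns of a uniformly random orthogonal matrix. For $d\ge2$ and $1\le k\le d$, put
$$p_{k,d}=\frac{d+k-2}{d-1},\qquad \gamma_{k,d}=\frac{k}{p_{k,d}},\qquad K_{k,d}=(11d)^{\frac{k(k-1)(k-2)}{3(d+k-2)}}.\tag{1}$$

### 3.1 Failure probability of *ApproxDist*

We recall the setting of [1]. Instance $i\in[n]$ is a point $z_i\in\mathbb R^d$. Its first coordinate is the true or predicted label, and the others are non-sensitive features. An SA divides the instances into at least two groups. Let $\delta_i$ be the distance from $z_i$ to the nearest instance of another group, and set
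$$\mathbf D^{\max}=\max_i\delta_i,\qquad \mathbf D^{\rm avg}=\frac1n\sum_i\delta_i.$$
For several SAs one takes the maximum or the average over the SAs, respectively. *HFM* is the logarithm of the ratio of the resulting distances under predicted and true labels.

Given a unit vector $w$, the subroutine *AcceleDist* sorts the instances by $w\cdot z_i$. It compares each instance with the first $m_2$ instances of other groups on each side, or with all of them if there are fewer. The least distance found is $\hat\delta_i(w)\ge\delta_i$. Aggregating gives $\hat{\mathbf D}(w)\ge\mathbf D$, where $\mathbf D$ stands for either distance.

*ApproxDist* runs $m_1$ independent rounds and returns the least estimate seen. Each round uses $k$ columns from the QR decomposition of a Gaussian matrix. These form a Haar frame $w_1,\dots,w_k$ up to signs, and signs almost surely do not affect the estimates.

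Fix an accuracy $\alpha>1$. The *failure set* is
$$F=\{w:\hat{\mathbf D}(w)>\alpha\mathbf D\}.$$
One direction fails with probability $\sigma(F)$, while
$$\mathbb P(\textit{ApproxDist}\text{ returns more than }\alpha\mathbf D)=\mathbb P(w_1,\dots,w_k\in F)^{m_1}.\tag{2}$$

### 3.2 A norm adapted to a density

We start by stating the known results that we use. Call a norm on $\mathbb R^N$ *admissible* if its unit ball has volume at most $\kappa_N$.

**Lemma 1 (known results).** *Let $N\ge2$, and let $v_1,\dots,v_r$ be a Haar frame in $\mathbb R^N$ with span $H$.*

*(a) [9, Proposition 9] For nonnegative measurable $g_1,\dots,g_r,\varphi$,*
$$\mathbb E\Big[\varphi(H)^{1/2}\prod_j g_j(v_j)^{1/2}\Big]\le(\mathbb E\varphi(H))^{1/2}\prod_j\Big(\int g_j\Big)^{1/2}.$$

*(b) (Blaschke–Petkantschin; see [16, Proposition 4].) For $r<N$ and measurable $\Phi\ge0$,*
$$\int_{(\mathbb R^N)^r}\Phi\,dx=c_{N,r}\,\mathbb E\int_{H^r}\Phi\,|{\det}_H(x_1,\dots,x_r)|^{N-r}dx.$$
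*Over $\mathbb C$ this holds with exponent $2(N-r)$ and another constant.*

*(c) (Petty's projection inequality [17].) Let $L$ be a convex body with $|L|=\kappa_N$, and let $P_{v^\perp}$ denote orthogonal projection onto $v^\perp$. The function $v\mapsto|P_{v^\perp}L|/\kappa_{N-1}$ on the sphere extends to an admissible norm.*

*(d) [18, Section 5.3] For positive continuous $h$, the convex body $L_h$ with support function $x\mapsto\frac12\int|x\cdot v|h(v)\,d\sigma(v)$ satisfies*
$$|L_h|=\frac1{N!}\int|\det(x_1,\dots,x_N)|\prod_l h(x_l)\,d\sigma^N=\frac1N\int|P_{v^\perp}L_h|\,h(v)\,d\sigma(v).$$

Part (a) is the cited proposition for $r$ coordinate lines and their orthogonal complement. It is stated there on $SO(N)$, and it applies to the other component of $O(N)$ after changing the sign of one column.

For positive continuous $h$ on the unit sphere of an $N$-dimensional space, define
$$Z(h)=\frac{\int|\det(x_1,\dots,x_N)|\prod_lh(x_l)\,d\sigma^N}{\int|\det(x_1,\dots,x_N)|\,d\sigma^N}.$$
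This quantity can be averaged exactly over hyperplanes, and it can be expressed through a weighted mass of $h$.

**Lemma 2.** *Let $N\ge2$, and let $h$ be positive and continuous.*

*(a) If $h$ is defined on the sphere of $\mathbb R^{N+1}$, then $\int Z(h|_{u^\perp})\,d\sigma(u)=(\int h)^N$.*

*(b) If $h$ is defined on the sphere of $\mathbb R^N$, some admissible norm satisfies $\int\|v\|h(v)\,d\sigma(v)=Z(h)^{1/N}$.*

*Proof.* For (a), apply Lemma 1(b) to $N$ vectors in $\mathbb R^{N+1}$ and $\Phi=\prod_lh(x_l/|x_l|)\mathbf 1_{|x_l|\le1}$. Polar coordinates give the identity up to a factor independent of $h$. Taking $h=1$ shows that the factor is $1$.

For (b), dilate $L_h$ to volume $\kappa_N$ and take the norm from Lemma 1(c). By Lemma 1(d),
$$\int\|v\|h\,d\sigma=\Big(\frac{\kappa_N}{|L_h|}\Big)^{\frac{N-1}N}\frac{N|L_h|}{\kappa_{N-1}}=c_NZ(h)^{1/N}.$$
For $h=1$ the norm is Euclidean, so $c_N=1$. ∎

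The next lemma bounds a product of such weights over a frame by a function of its span alone. The loss is only polynomial in $N$, and it will later be raised to a power of order $1/N$.

**Lemma 3.** *Let $1\le r<N$ and $A=(11N)^{r(r-1)}$. For every admissible norm there is a function $\varphi\ge0$ on $r$-dimensional subspaces, with $\mathbb E\varphi(H)\le1$, such that*
$$\prod_{j=1}^r\|v_j\|^{-N}\le A\,\varphi(H)\tag{3}$$
*for every orthonormal $v_1,\dots,v_r$ with span $H$.*

*Proof.* For a convex body $C$ in an $r$-dimensional space, let
$$I(C)=\int_{C^r}|\det(x_1,\dots,x_r)|^{N-r}dx.$$
Then $I(TC)=|\det T|^NI(C)$ for invertible linear $T$. Let $B$ be the unit ball of the norm, and put $\varphi(H)=I(B\cap H)/I(B_2^r)$. Applying Lemma 1(b) to the indicators of $B^r$ and $(B_2^N)^r$ gives $\mathbb E\varphi(H)=(|B|/\kappa_N)^r\le1$.

The body $B\cap H$ contains the convex hull of the points $\pm v_j/\|v_j\|$. Hence $I(B\cap H)\ge I(B_1^r)\prod_j\|v_j\|^{-N}$, and it remains to prove $I(B_2^r)\le A\,I(B_1^r)$.

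This is an equality for $r=1$, so let $r\ge2$. Hadamard's inequality gives
$$I(B_2^r)^{1/r}\le\int_{B_2^r}|x|^{N-r}dx=\frac{r\kappa_r}N\le\frac{r2^r}N.$$
Put $\eta=\frac{r-1}{2(N-1)}<\frac12$ and $C_j=\{x\in B_1^r:|x\cdot e_j|\ge(1-\eta)|x|_1\}$, where $|x|_1$ is the $\ell_1$ norm. This truncated cone occupies a fraction $\eta^{r-1}$ of $B_1^r$, so
$$\int_{C_j}|x|_1^{N-r}dx=\frac rN\cdot\frac{2^r\eta^{r-1}}{r!}.$$
If $0\ne x_j\in C_j$ for each $j$, Gershgorin's theorem shows that every eigenvalue of the matrix with columns $x_j/|x_j|_1$ has modulus at least $1-2\eta$. Moreover,
$$(1-2\eta)^{N-r}=\Big(1+\frac{r-1}{N-r}\Big)^{-(N-r)}\ge e^{-(r-1)}.$$
Restricting the integral $I(B_1^r)$ to $C_1\times\dots\times C_r$ and using $r!\le(2r-2)^{r-1}$, we obtain
$$\big(I(B_2^r)/I(B_1^r)\big)^{1/r}\le r!\,(e/\eta)^{r-1}\le(4eN)^{r-1}\le(11N)^{r-1}.\qquad∎$$

### 3.3 An inequality for random orthonormal frames

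Confining one vector of a frame to a small cap forces the others into a thin band. Our main result says that this is the only obstruction to Hölder's inequality with improved exponents.

**Theorem 4.** *Let $w_1,\dots,w_k$ be a Haar frame in $\mathbb R^d$, $d\ge2$, and let $c_1,\dots,c_k\in[0,1]$. There is a finite $C$ such that*
$$\mathbb E\prod_{i=1}^kh_i(w_i)^{c_i}\le C\prod_{i=1}^k\Big(\int h_i\Big)^{c_i}\tag{4}$$
*for all integrable $h_i\ge0$ if and only if*
$$c_i+\frac1{d-1}\sum_{j\ne i}c_j\le1\quad\text{for every }i\in[k].\tag{5}$$
*In that case one may take $C=K_{k,d}$. In particular, for $p=p_{k,d}$,*
$$\mathbb E\prod_{i=1}^kh_i(w_i)^{1/p}\le K_{k,d}\prod_{i=1}^k\Big(\int h_i\Big)^{1/p}.\tag{6}$$

*Proof.* We first prove (6) by induction on $k$, for all $d$ at once. The case $k=1$ is trivial, and $k=d$ is Lemma 1(a). Otherwise put $r=k-1$ and $N=d-1$, so that $1\le r<N$ and
$$p=\frac{N+r}N,\qquad p_0:=p_{r,N}=\frac{N+r-2}{N-1}.$$

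*Step 1: a weighted inequality.* We claim that, for a Haar $r$-frame in $\mathbb R^N$ and any admissible norm,
$$\mathbb E\prod_{j=1}^r\Big(\frac{g_j(v_j)}{\|v_j\|}\Big)^{1/p}\le K_{k,d}\prod_{j=1}^r\Big(\int g_j\Big)^{1/p}.\tag{7}$$
Normalise $\int g_j=1$ and put $\theta=\frac{N+r-2}{N+r}$. Then
$$\frac{1-\theta}2=\frac1{N+r},\qquad\frac\theta{p_0}+\frac{1-\theta}2=\frac1p.$$
By (3), the product on the left of (7) is therefore at most
$$A^{\frac1{N+r}}\Big(\prod_jg_j(v_j)^{1/p_0}\Big)^{\theta}\Big(\varphi(H)^{1/2}\prod_jg_j(v_j)^{1/2}\Big)^{1-\theta}.$$
The first bracket has expectation at most $K_{r,N}$ by induction. The second has expectation at most $1$ by Lemma 1(a). Hölder's inequality bounds the left side of (7) by
$$\big(A\,K_{r,N}^{N+r-2}\big)^{\frac1{N+r}}=(11N)^{\frac{(r+1)r(r-1)}{3(N+r)}}\le K_{k,d}.\tag{8}$$

*Step 2: adding one vector.* By approximation in $L^1$ and almost everywhere, and by Fatou's lemma, we may assume that each $h_i$ is positive and continuous with $\int h_i=1$. Put $h=\frac1r\sum_{j=2}^kh_j$.

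Given $w_1=u$, the other vectors form a Haar $r$-frame in $u^\perp$. Let $\|\cdot\|_u$ be the norm that Lemma 2(b) attaches to $h|_{u^\perp}$. Apply (7) to the functions $\|v\|_uh_j(v)$, and then the arithmetic–geometric mean inequality. With all integrals taken over the sphere of $u^\perp$,
$$\begin{aligned}\mathbb E\Big[\prod_{j\ge2}h_j(w_j)^{1/p}\,\Big|\,w_1=u\Big]&\le K_{k,d}\prod_{j\ge2}\Big(\int\|v\|_uh_j\,d\sigma\Big)^{1/p}\\&\le K_{k,d}\Big(\int\|v\|_uh\,d\sigma\Big)^{r/p}\\&=K_{k,d}\,Z(h|_{u^\perp})^{1-1/p}.\end{aligned}$$
The last line uses $r/(Np)=1-1/p$. It no longer involves the norm, so no measurable choice of norms is needed. Multiply by $h_1(u)^{1/p}$ and integrate. Hölder's inequality and Lemma 2(a) give the bound
$$K_{k,d}\Big(\int h_1\Big)^{1/p}\Big(\int Z(h|_{u^\perp})\,d\sigma(u)\Big)^{1-1/p}=K_{k,d}.$$
This proves (6).

*Step 3: unequal exponents.* Assume (5), normalise $\int h_i=1$, and order $c_1\ge\dots\ge c_k\ge c_{k+1}:=0$. Put $\lambda_s=(c_s-c_{s+1})p_{s,d}$. Since $p_{1,d}=1$ and $p_{s,d}-p_{s-1,d}=1/(d-1)$,
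$$\sum_{s=1}^k\lambda_s=c_1+\frac1{d-1}\sum_{s\ge2}c_s\le1.$$
Also,
$$\prod_ih_i(w_i)^{c_i}=\prod_{s=1}^k\Big(\prod_{i\le s}h_i(w_i)^{1/p_{s,d}}\Big)^{\lambda_s}.$$
By Hölder's inequality and (6), the expectation is at most $\prod_sK_{s,d}^{\lambda_s}$. This is at most $K_{k,d}$, because $1\le K_{s,d}\le K_{k,d}$.

*Step 4: necessity.* Let $h_i$ be the indicator of $\{x:|x-e_1|\le\delta\}$, and for $j\ne i$ let $h_j$ be the indicator of $\{x:|x\cdot e_1|\le\delta\}$. These sets have measures of order $\delta^{d-1}$ and $\delta$. If $w_i$ lies in the first, then $|w_j\cdot e_1|=|w_j\cdot(e_1-w_i)|\le\delta$. So (4) implies
$$\delta^{d-1}=O\big(\delta^{(d-1)c_i+\sum_{j\ne i}c_j}\big).$$
Letting $\delta\to0$ gives (5). ∎

**Remarks.**

1. For $k=2$ the constant is $1$, and (6) is Busemann's inequality.
2. Theorem 4 gives a Chernoff bound for orthogonal sampling with any bounded integrand $\xi$. Let $\Lambda^*(t)=\sup_{\lambda\ge0}(\lambda t-\log\int e^{\lambda\xi})$. Taking $h_i=e^{\lambda\xi}$ in (6) and applying Markov's inequality yields
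$$\mathbb P\Big(\frac1k\sum_i\xi(w_i)\ge t\Big)\le K_{k,d}\,e^{-\gamma_{k,d}\Lambda^*(t)}.$$
For independent directions the usual bound is $e^{-k\Lambda^*(t)}$.

### 3.4 Inequalities with constant one

The factor $K_{k,d}$ comes entirely from Lemma 3. Over $\mathbb C$ the determinant in $Z$ is squared, so the adapted weight is a quadratic form and this loss disappears.

**Theorem 5.** *For the first $k$ columns of a Haar unitary $d\times d$ matrix, $d\ge2$, inequality (4) holds with $C=1$ under (5). Otherwise it holds with no finite $C$.*

*Proof.* The law of the frame is invariant under multiplying each column by its own phase. By Jensen's inequality we may therefore assume that every $h_i$ is phase-invariant. We supply complex versions of the ingredients of Theorem 4.

For Lemma 1(a) we use [9, Theorem 6]. It concerns a connected compact Lie group with a bi-invariant metric, and functions $f_i\ge0$ that are right-invariant under connected subgroups $G_i$. It gives $\mathbb E\prod f_i^{1/2}\le\prod(\mathbb Ef_i)^{1/2}$, provided the projections onto the orthogonal complements of the Lie algebras of the $G_i$ sum to at most twice the identity.

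In $U(N)$, take the stabilisers of the coordinate subspaces indexed by the blocks $\{1\},\dots,\{r\},\{r+1,\dots,N\}$. Each projection retains the matrix entries with exactly one index in its block. Every entry is retained at most twice, so Lemma 1(a) holds for phase-invariant $g_j$.

Next define $Z$ with $|\det|^2$ in place of $|\det|$. Lemma 2(a) follows as before from the complex form of Lemma 1(b). Expanding the determinants gives
$$Z(h)=\det M,\qquad M=N\int vv^*h(v)\,d\sigma(v).$$
Let $Q=(\det M)^{1/N}M^{-1}$, and replace $\|v\|$ by $b(v)=v^*Qv$. Then $\det Q=1$ and $\int bh=\operatorname{tr}(QM)/N=Z(h)^{1/N}$, as in Lemma 2(b).

Finally let $Q_H$ be the compression of $Q$ to $H$, and put $\varphi(H)=(\det Q_H)^{-N}$. Apply Lemma 1(b) to $\Phi=\exp(-\sum_jx_j^*Qx_j)$. The left side is $\pi^{Nr}$. The substitution $x_j=Q_H^{-1/2}y_j$ shows that the inner integral is a fixed multiple of $\varphi(H)$. Comparison with $Q=I$ gives $\mathbb E\varphi(H)=1$. Hadamard's inequality $\det Q_H\le\prod_jb(v_j)$ now gives (3) with $A=1$.

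Steps 1–3 use no other property of the norm, and (8) now gives constant $1$. For necessity, repeat Step 4 with the $\delta$-neighbourhood of the circle $\{e^{it}e_1\}$ in place of the cap. The two measures become of order $\delta^{2(d-1)}$ and $\delta^2$, which again forces (5). ∎

For real frames, iterating Busemann's inequality gives constant $1$ at a smaller exponent.

**Proposition 6.** *For real frames, (4) holds with $C=1$ and $c_i=1-(k-1)/d$ for all $i$.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. Keep $r=k-1$ and $N=d-1$. Put $c_0=1-(r-1)/N$, normalise $\int h_j=1$, and let $f_j=h_j^{(d-1)/d}$.

Write $\mathcal Rf(u)$ for the mean of $f$ on the sphere of $u^\perp$. The case $k=2$ of (6) gives $\|\mathcal Rf_j\|_d\le1$ by duality. By induction,
$$\mathbb E\Big[\prod_{j\ge2}f_j(w_j)^{c_0}\,\Big|\,w_1\Big]\le\prod_{j\ge2}\mathcal Rf_j(w_1)^{c_0}.$$
Hölder's inequality gives (4) with $C=1$ for the exponent vector with first entry $1-rc_0/d$ and other entries $c_0(d-1)/d$. These entries sum to
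$$k-\frac{k(k-1)}d+\frac{r(r-1)}{Nd}.$$
The exponent vectors valid with $C=1$ form a convex, permutation-invariant set containing $0$. Averaging over permutations and scaling down completes the proof. ∎

### 3.5 Algorithmic effectiveness analysis of *ApproxDist*

We now return to the algorithm. The following bound needs no assumption on how the data are distributed.

**Proposition 7.** *If one direction fails with probability at most $q\le1$, then ApproxDist fails with probability at most $\pi_k(q)^{m_1}$, where*
$$\pi_k(q)=\min\big\{K_{k,d}\,q^{\gamma_{k,d}},\ q^{k-k(k-1)/d},\ q^{k/2}\big\}.$$

*Proof.* Apply (6), Proposition 6 and Lemma 1(a) to the indicator of $F$, and substitute in (2). ∎

The first term equals $(\tau q)^{\gamma_{k,d}}$ with $\tau=(11d)^{(k-1)(k-2)/(3d-3)}$, and $\tau\to1$ whenever $k^2\log d=o(d)$. For $d=100$ and $k=3$, a round fails with probability at most $(1.05q)^{2.94}$.

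This bound guides the choice of $m_1$. With $n_a$ SAs, estimating *HFM* takes $2n_a$ calls to *ApproxDist*. Suppose that the true distances are positive and that $q$ applies to every call. If no call fails, the numerator and denominator of *HFM* are each overestimated by a factor in $[1,\alpha]$. The additive error in *HFM* is thus at most $\log\alpha$ with probability at least $1-2n_a\pi_k(q)^{m_1}$.

## 4 Worst-Case Results

Step 4 of Theorem 4 uses different sets for different vectors, whereas *ApproxDist* has one failure set, produced by a dataset. Two questions remain. **RQ1.** Is the exponent $\gamma_{k,d}$ attained by a single symmetric set? **RQ2.** Can such a set be the failure set of a dataset?

### 4.1 A set of directions that attains the exponent

We answer RQ1 with a Knapp-type example, a union of $k$ thin boxes around orthogonal axes.

**Lemma 8.** *For $2\le k\le d$ there is $c_0>0$ such that, for every $q\in(0,1)$, some Borel set $F=-F$ satisfies*
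$$\sigma(F)\le q/2,\qquad\mathbb P(w_1,\dots,w_k\in F)\ge c_0\,q^{\gamma_{k,d}}.$$

*Proof.* Constants here depend only on $k$ and $d$. Consider skew-symmetric matrices $X$ with $X_{ab}=0$ for $a,b>k$. The map $X\mapsto(e^Xe_1,\dots,e^Xe_k)$ is a local diffeomorphism at $0$ into the manifold of frames, where Haar measure has a smooth positive density.

Restrict to $|X_{ij}|\le\delta^2$ for $i,j\le k$, and $|X_{ia}|\le\delta$ for $i\le k<a$. For small $\delta$, the resulting frames have probability of order $\delta^{k(k-1)+k(d-k)}=\delta^{k(d-1)}$. Since $e^X=I+X+O(\delta^2)$, their $i$-th vector lies in
$$F_i=\{x:|x\cdot e_j|\le C\delta^2\text{ for }j\in[k]\setminus\{i\},\ \ |x\cdot e_a|\le C\delta\text{ for }a>k\}.$$
The union $F=\bigcup_iF_i$ has measure $O(\delta^{2(k-1)+d-k})=O(\delta^{d+k-2})$. Take $\delta^{d+k-2}$ to be a sufficiently small constant multiple of $q$. ∎

### 4.2 Datasets with a prescribed failure set

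For RQ2, we show that symmetry is essentially the only constraint on a failure set. The construction respects the fact that the label coordinate is discrete.

**Proposition 9.** *Let $d\ge3$, $m_2\ge1$, $\alpha>1$ and $\varepsilon>0$, and let $F=-F$ be a Borel set of directions. There is a dataset with two labels and one binary SA for which the failure sets of both $\mathbf D^{\max}$ and $\mathbf D^{\rm avg}$ differ from $F$ by measure at most $\varepsilon$.*

*Proof.* By regularity of $\sigma$, the set $F$ is within measure $\varepsilon/2$ of a finite union of double caps
$$C_t=\{w:\beta_t(w)<\theta_t\},\qquad t\in[J].$$
Here $J\ge1$, $0<\theta_t<\pi/2$, and $\beta_t(w)$ is the angle between the lines spanned by $w$ and a unit vector $u_t$. We will discard four further sets of directions, each of measure at most $\varepsilon/8$, and ignore null sets.

*Near offsets.* Let $W_t=\{v\in\mathbb R^d:v\cdot e_1=1,\ |v\cdot u_t|>|v|\sin\theta_t\}$. If $w\in C_t$ and $v\in W_t$, their lines make an angle less than $\pi/2-\theta_t+\beta_t(w)$. As $|v|\ge1$,
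$$|v\cdot w|\ge\sin(\theta_t-\beta_t(w))>0.\tag{9}$$
Suppose instead that $\beta_t(w)>\theta_t$ and $w\ne\pm e_1$. The projection $v$ of $u_t$ onto $w^\perp$ satisfies $|v\cdot u_t|>|v|\sin\theta_t$. Perturbing it within $w^\perp$ so that $v\cdot e_1\ne0$, and rescaling, shows that $W_t$ meets $w^\perp$.

Choose $\rho$ so large that every $W_t'=\{v\in W_t:|v|<\rho\}$ is nonempty and, after a first discard, meets $w^\perp$ whenever $w\notin C_t$. Then fix $M$ and $R$ with
$$M\ge\rho,\qquad J\rho\le2(\alpha-1)M,\qquad R>\alpha(2M+J\rho).$$

*Far offsets.* After a second discard, the sine in (9) exceeds a fixed $s>0$ whenever $w\in C_t$. Let $Y=-Y$ be a finite $s$-net of the sphere $\{y:y\cdot e_1=0,\ |y|=R\}$, and put
$$s(w)=\min_{y\in Y}|y\cdot w|.$$
That sphere meets every $w^\perp$ because $d\ge3$, so $s(w)\le s$. After a third discard, $s(w)$ exceeds a fixed $s'>0$. Let $V_t\subset W_t'$ be a finite $s'$-net of $W_t'$. For all remaining directions,
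$$\min_{v\in V_t}|v\cdot w|<s(w)\ \text{ if }w\notin C_t,\qquad \min_{v\in V_t}|v\cdot w|>s(w)\ \text{ if }w\in C_t.\tag{10}$$

*The dataset.* Put $o_t=e_1+tTe_2$ for $0\le t\le J$, with $T$ large.

- Block $0$ has two instances of different groups, at $o_0$ and $o_0+Me_2$.
- Block $t\ge1$ has one instance at $o_t$, called its anchor. It also has $m_2$ instances of each group at every point of $o_t+V_t$ and $o_t+Y$.

All labels are $1$ or $2$. For large $T$, distinct blocks are more than $R$ apart. After a fourth discard, of directions with small $|w\cdot e_2|$, their projections lie in disjoint intervals. Almost surely, distinct locations have distinct projections.

*Evaluation.* Each anchor has $\delta_i<\rho$. The two instances of block $0$ have $\delta_i=M$, and all other instances have $\delta_i=0$. Hence
$$\mathbf D^{\max}=M,\qquad2M\le n\mathbf D^{\rm avg}\le2M+J\rho.$$
The scan is exact at every instance other than the anchors. On each side of an anchor, the window is filled by the instances at the first location on that side. This location lies in the anchor's own block, since $Y=-Y$. By (10), the estimate at anchor $t$ is below $\rho$ if $w\notin C_t$, and equals $R$ if $w\in C_t$.

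If $w$ lies in no $C_t$, then $\hat{\mathbf D}^{\max}=M$ and $n\hat{\mathbf D}^{\rm avg}\le2M+J\rho\le2\alpha M$, so neither estimate fails. Otherwise both $\hat{\mathbf D}^{\max}$ and $n\hat{\mathbf D}^{\rm avg}$ are at least $R$, and both estimates fail. ∎

**Theorem 10.** *For $d\ge3$ and $2\le k\le d$ there is $c=c(k,d)>0$ with the following property. For every $\alpha>1$, $m_2\ge1$ and $q\in(0,1)$, there is a dataset on which one direction fails with probability at most $q$, while ApproxDist fails with probability at least*
$$\big(c\,q^{\gamma_{k,d}}\big)^{m_1}$$
*for every $m_1$ and for both distances.*

*Proof.* Apply Proposition 9 to the set in Lemma 8, with $\varepsilon=\min\{q/2,\ c_0q^{\gamma_{k,d}}/(2k)\}$. Each $w_i$ is uniform, so changing the set by measure $\varepsilon$ changes the probability that it contains the frame by at most $k\varepsilon$. Now use (2), with $c=c_0/2$. ∎

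### 4.3 Discussion and limitations

Proposition 7 and Theorem 10 identify the worst-case exponent exactly. It is $2-2/d$ for a pair of directions, $3-6/(d+1)$ for a triple, and $d/2$ for a full basis. Independent directions achieve exponent $k$. As $q\to0$, orthogonal batches therefore need $1+(k-1)/(d-1)$ times as many directions for the same guarantee. This cost is small for the default $k=2$ of [1] in high dimension, and is a factor of two for full bases.

Orthogonality can still help on particular datasets. An open double cap of angular radius $\pi/4$ contains no orthogonal pair. By Proposition 9, there are datasets on which one direction fails with probability bounded away from zero, while an orthogonal pair fails with arbitrarily small probability.

There are three limitations. First, our datasets are adversarial: they are large, contain repeated points, and have features that are not rescaled to $[0,1]$. Second, we compare ways of repeating the scan and do not bound $q$ itself. Third, we have not found the best constant in (6) for real frames with $3\le k\le d-1$, and $K_{k,d}$ is large when $k$ is comparable to $d$. Theorem 5 suggests that the best constant is $1$, but we have not proved this.

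## 5 Conclusion

We have determined how much reliability orthogonal projections guarantee in *ApproxDist*: in the worst case, $k$ of them are worth $k(d-1)/(d+k-2)$ independent ones. The upper bound rests on an inequality for random frames that connects Busemann's inequality at $k=2$ with the Brascamp–Lieb inequality on the orthogonal group at $k=d$. Its exponents are optimal throughout, and its constant is optimal for complex frames and tends to $1$ for real frames of fixed size. The matching lower bound already holds with two labels and one binary SA.
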